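\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\btheta}{\bm{\theta}}
\newcommand{\htheta}{\hat{\bm{\theta}}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Nor}{\mathbb{N}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
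\newcommand{\lik}{\mathrm{lik}}
\newcommand{\plt}{\mathrm{plt}}
\newcommand{\f}{\mathrm{f}}
\newcommand{\op}{o_P(1)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of Asymptotic Normality for\\
Log Odds Correction with Rare Events Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Wang, Zhang and Wang (2021), the asymptotic
normality of the log odds corrected likelihood estimator under nonuniform
negative sampling, and give a short self-contained proof. We first show that one
identity for a single instance yields both the law of large numbers and the
central limit theorem that are needed. We then write the score exactly as its
value at the true parameter minus a matrix times the estimation error. No third
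order expansion, Lindeberg condition, fourth moment, or convexity lemma is used,
and the original moment condition on the sampling function drops out. The same
proof covers the full data, inverse probability weighted, and pilot-based
estimators. For nonconcave likelihoods we also specify the maximizer to which the
theorem applies, since without such a specification the statement can fail.
\end{abstract}

\section{Introduction}
In many large binary response data sets, such as records of clicks or of rare
diseases, almost every instance is negative \citep{king2001,owen2007}. Storage and
training become much cheaper if one retains the positive instances and only a
random part of the negative ones. The resulting bias can be removed by inverse
probability weighting (IPW), or by adding a known offset to the log odds of each
retained instance \citep{fithian2014,han2020,wangkim2022}.

When the event probability tends to zero, the data form a triangular array with
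vanishing information per instance, so the usual theorems for a fixed
distribution do not apply. \citet{wang2020} treated linear logistic regression
with uniform sampling. \citet{wzw2021}, called WZW below, allowed nonlinear log
odds and nonuniform sampling. Their central result, Theorem~4, gives the limit
distribution of the estimator with log odds correction. Its proof expands the
log-likelihood to third order, bounds two remainders, computes the variance of
the score, verifies the Lindeberg condition, controls the information through
fourth moments, and applies the convexity lemma of \citet{hjort2011}. These steps
are repeated for four other estimators. Later work extends the theory, but we know
of no shorter proof. \citet{wang2026} build on the expansions of WZW to study
sparse models, and \citet{chen2025} consider uniform sampling in generalized
linear models with bounded features. This paper offers the following.
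\begin{itemize}
\item We prove Theorem~4 of WZW from one elementary lemma and an exact secant
  formula for the score. Beyond calculus, the only tools are dominated
  convergence, characteristic functions, and Slutsky's theorem.
\item Our hypotheses are weaker. Two derivatives suffice, and the sampling
  function needs no moment condition.
\item The argument does not use concavity. The lemma of \citet{hjort2011} requires
  it, and it generally fails for nonlinear log odds, so this also closes a gap in
  the original proof.
\item The other four limit theorems of WZW follow in a few lines.
\end{itemize}

Several ingredients come from earlier work. Writing the score as a sum over cases
minus a weighted sum over controls is familiar for point processes
\citep{waagepetersen2008,baddeley2014}. Treating weighted and logistic objectives
together is familiar in noise contrastive estimation
\citep{pihlaja2010,rioudurand2018}. Our lemma adapts the textbook characteristic
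function proofs of the classical limit theorems, and locating an estimator by the
sign of the score near the true value goes back to \citet{cramer1946} and
\citet{aitchison1958}. What we add is an arrangement of these ideas in which the
event rate and the sampling probability cancel from every bound needed for the
main theorem.

Section~\ref{sec:setup} describes the model and compares our assumptions with the
original ones. Section~\ref{sec:lik} states the main theorem.
Section~\ref{sec:ipw} covers weighting and efficiency, Section~\ref{sec:pilot}
covers estimated sampling probabilities, and Section~\ref{sec:end} concludes. All
proofs follow the main text.

\section{Problem setup and assumptions}\label{sec:setup}
Let $(\x_i,y_i)$, $i=1,\ldots,N$, be independent copies of $(\x,y)$, where
$y\in\{0,1\}$ and the distribution of $\x$ does not depend on $N$. The model is
\begin{equation*}
  \Pr(y=1\mid\x)=p(\x;\btheta)=\frac{e^{g(\x;\btheta)}}{1+e^{g(\x;\btheta)}},
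  \qquad g(\x;\btheta)=\alpha+f(\x;\bbeta),\qquad
  \btheta=(\alpha,\bbeta\tp)\tp.
\end{equation*}
In the true parameter $\btheta^*$, the component $\bbeta^*$ is fixed, while
$\alpha^*\to-\infty$ and $Ne^{\alpha^*}\to\infty$. This is the regime in which the
number of positive instances, $N_1=\sum_iy_i$, diverges more slowly than $N$.

The gradient and Hessian of $g$ in $\btheta$ do not involve $\alpha$, so we write
them as $\dot g(\x;\bbeta)$ and $\ddot g(\x;\bbeta)$. The first entry of $\dot g$
is one. Norms are Frobenius norms, and
$\mathbf{v}^{\otimes2}=\mathbf{v}\mathbf{v}\tp$. Maximizers are taken to be
measurable, and $\htheta$ is called consistent if $\htheta-\btheta^*=\op$.

\subsection{Negative sampling and log odds correction}
Every positive instance is retained. Negative instances are retained
independently, with a probability $\pi(\x_i)\in(0,1]$ that may depend on $N$. Let
$\delta_i$ indicate that instance $i$ is retained. Among retained instances the
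odds of $y=1$ are $e^{g(\x;\btheta)}/\pi(\x)$, so their log-likelihood is, up to a
constant,
\begin{equation}\label{eq:lik}
  \ell_{\lik}(\btheta)=\sum_{i=1}^N\delta_i
  \big[y_ig(\x_i;\btheta)-\log\{1+e^{g(\x_i;\btheta)}/\pi(\x_i)\}\big].
\end{equation}
WZW take $\pi(\x)=\rho\varphi(\x)$, with a fixed function $\varphi>0$ and a rate
$\rho$ such that $e^{\alpha^*}/\rho\to c\in[0,\infty)$.

\subsection{Two derivatives are enough}
Let $\cB$ be a compact convex set of admissible values of $\bbeta$ with $\bbeta^*$
in its interior. For the main theorem it can be an arbitrarily small ball.

\begin{assumption}\label{a1}
The function $f(\x;\cdot)$ is twice continuously differentiable on $\cB$, and
\begin{equation*}
  D(\x):=\sup_{\bbeta,\bbeta'\in\cB}e^{f(\x;\bbeta)}
  \big\{\|\dot g(\x;\bbeta)\|\,\|\dot g(\x;\bbeta')\|+\|\ddot g(\x;\bbeta')\|\big\}
\end{equation*}
is integrable.
\end{assumption}
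\begin{assumption}\label{a2}
There is no $\mathbf{u}\neq\0$ with $\mathbf{u}\tp\dot g(\x;\bbeta^*)=0$ almost
surely.
\end{assumption}
\begin{assumption}\label{a3}
The ratio $\kappa_N(\x):=e^{\alpha^*}/\pi(\x)$ converges in probability to a
finite function $\kappa(\x)\ge0$.
\end{assumption}

Each assumption follows from the one with the same number in WZW. Their
Assumption~2 makes $\Exp\{\dot g^{\otimes2}(\x;\bbeta^*)\}$ positive definite, and
their sampling scheme has $\kappa=c/\varphi$. Their Assumption~1 bounds three
derivatives of $f$ and of $fe^f$ by a square integrable $B(\x)$. Their limiting
variances also contain the factor $\Exp\{e^{f(\x;\bbeta^*)}\}$, so their
statements presuppose that it is finite.

\begin{proposition}\label{prop}
Let $f(\x;\cdot)$ be twice continuously differentiable on $\cB$, with the first
two derivatives of $f$ and $fe^f$ bounded there by a square integrable $B(\x)$. If
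$\Exp\{e^{f(\x;\bbeta^*)}\}<\infty$, then Assumption~\ref{a1} holds.
\end{proposition}

\section{Asymptotic normality of the likelihood estimator}\label{sec:lik}
\subsection{The main theorem}
From now on $r=r(\x)=e^{f(\x;\bbeta^*)}$ and $\dot g_0=\dot g(\x;\bbeta^*)$, and we
often omit the argument $\x$.

\begin{theorem}\label{thm:lik}
Under Assumptions~\ref{a1}--\ref{a3}, there is a constant $\eta>0$ such that any
maximizer $\htheta_{\lik}$ of $\ell_{\lik}$ over $\|\btheta-\btheta^*\|\le\eta$
satisfies
\begin{equation}\label{eq:main}
  \sqrt{N_1}(\htheta_{\lik}-\btheta^*)\longrightarrow\Nor(\0,\V_{\lik})
  \quad\text{in distribution,}
\end{equation}
where
\begin{equation*}
  \V_{\lik}=\Exp(r)\,\bLambda_{\lik}^{-1}\qquad\text{and}\qquad
  \bLambda_{\lik}=\Exp\bigg(\frac{r\,\dot g_0^{\otimes2}}{1+\kappa r}\bigg).
\end{equation*}
The unrestricted maximizer satisfies \eqref{eq:main} whenever $\ell_{\lik}$ is
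concave, as in logistic regression. Without concavity, it satisfies
\eqref{eq:main} whenever it is consistent.
\end{theorem}

With $\kappa=c/\varphi$ this is Theorem~4 of WZW, and their condition
$\Exp(r\varphi^{-1}B)<\infty$ is not needed. With $\pi\equiv1$ the objective
\eqref{eq:lik} is the full data log-likelihood and $\kappa=0$. This gives their
Theorem~1, with variance $\V_{\f}=\Exp(r)\M_{\f}^{-1}$, where
$\M_{\f}=\Exp(r\dot g_0^{\otimes2})$.

The sampling function needs no moments because of a cancellation. A negative
instance enters the sample with probability proportional to $1/\kappa_N$, and its
contribution to the score carries a factor $\kappa_N$. These cancel in first
moments. In the variance of the score one factor $\kappa_N$ remains, and the
denominator $1+\kappa_Nr$ created by the log odds correction absorbs it.

\subsection{It matters which maximizer is taken}
WZW write $\arg\max_{\btheta}$ without qualification, but for nonlinear $f$ some
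qualification is unavoidable. Take $f(x;\beta)=x\sin\beta$ with $x$ uniform on
$[-1,1]$, and $\varphi\equiv1$. All their hypotheses hold at $\beta^*=0$ and at its
shift by one period. The two values generate the same data, so no estimator
satisfies \eqref{eq:main} at both.

Since \eqref{eq:main} implies consistency, Theorem~\ref{thm:lik} covers every case
in which the unqualified statement is true. The next result, which has no
counterpart in WZW, derives consistency from identifiability by the method of
\citet{wald1949}.

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that
$f(\x;\bbeta)-f(\x;\bbeta^*)$ is not almost surely constant for any
$\bbeta\in\cB\setminus\{\bbeta^*\}$. Then a maximizer of $\ell_{\lik}$ over
$\mathbb{R}\times\cB$ exists with probability tending to one, and any such
maximizer satisfies \eqref{eq:main}.
\end{theorem}

\section{Weighted estimation and comparison of efficiency}\label{sec:ipw}
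The IPW estimator $\htheta_w$ maximizes
\begin{equation*}
  \ell_w(\btheta)=\sum_{i=1}^N\Big\{y_i+\frac{(1-y_i)\delta_i}{\pi(\x_i)}\Big\}
  \big[y_ig(\x_i;\btheta)-\log\{1+e^{g(\x_i;\btheta)}\}\big].
\end{equation*}
Here and in Section~\ref{sec:pilot}, maximizers are understood in any of the
senses of Theorems~\ref{thm:lik} and~\ref{thm:global}. Changing one symbol in the
proof of Theorem~\ref{thm:lik} gives Theorem~2 of WZW.

\begin{theorem}\label{thm:ipw}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\pi=\rho\varphi$ with
$e^{\alpha^*}/\rho\to c<\infty$. If $\Exp(\varphi^{-1}r^2\|\dot g_0\|^2)<\infty$,
then $\sqrt{N_1}(\htheta_w-\btheta^*)\to\Nor(\0,\V_w)$ in distribution, where
$\kappa=c/\varphi$ and
\begin{equation*}
  \V_w=\Exp(r)\,\M_{\f}^{-1}\,
  \Exp\{r(1+\kappa r)\dot g_0^{\otimes2}\}\,\M_{\f}^{-1}.
\end{equation*}
\end{theorem}

The moment condition says only that the expectation appearing in the original
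formula for $\V_w$ exists. For completeness we also record the efficiency results,
Theorems~5 and~6 of WZW. Their proofs were already short, and we keep their ideas.

\begin{theorem}\label{thm:eff}
\textup{(a)} In the setting of Theorem~\ref{thm:ipw}, $\V_{\lik}\le\V_w$ in the
Loewner order, and both equal $\V_{\f}$ if $c=0$.

\textup{(b)} Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\cG$ be generated by
all the $\x_i$ and $\delta_i$. Let $\U(\btheta)$ be a function of the sampled data,
differentiable in $\btheta$, with $\Exp_{\btheta}\{\U(\btheta)\mid\cG\}=\btheta$
near $\btheta^*$ and $\Exp\{\dot\U(\btheta^*)\mid\cG\}=\0$. If
$N_1\Var\{\U(\btheta^*)\}$ converges in probability to a finite matrix $\V_U$, then
$\V_U\ge\V_{\lik}$.
\end{theorem}

\begin{remark}
WZW display only the features in the conditioning, but their proof uses the law of
the labels given $\cG$, and the indicators cannot be left out. In the
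intercept-only model with $\varphi\equiv1$, the function
$U(\alpha)=\alpha+(N_1-Np)/\{Np(1-p)\}$ meets both conditions given the features
alone. It has $V_U=1$, whereas $V_{\lik}=1+c$.
\end{remark}

\section{Practical sampling probabilities}\label{sec:pilot}
In applications the sampling function is an estimate $\tilde\varphi$ from a pilot
sample, and the probability is truncated at a level $\varrho>0$:
\begin{equation}\label{eq:pilot}
  \pi(\x)=\min[\max\{\rho\tilde\varphi(\x),\varrho\},1].
\end{equation}

\begin{theorem}\label{thm:pilot}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and sample by \eqref{eq:pilot} with a
pilot independent of the data. Suppose that $e^{\alpha^*}/\rho\to c<\infty$,
$\varrho/\rho\to c_l<\infty$, and $\tilde\varphi(\x)\to\varphi_{\plt}(\x)$ in
probability, where $\varphi_{\plt}$ is a nonrandom function with
$\max(\varphi_{\plt},c_l)>0$. Put $\kappa=c/\max(\varphi_{\plt},c_l)$. Then the
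conclusion of Theorem~\ref{thm:lik} holds with this $\kappa$. So does that of
Theorem~\ref{thm:ipw}, if $c_l>0$ and $\Exp(r^2\|\dot g_0\|^2)<\infty$.
\end{theorem}

The first assertion with $c_l=0$ is the limit in Theorem~8 of WZW. The second is
the limit in their Theorem~7, whose proof uses the same second moment.

\section{Conclusions and limitations}\label{sec:end}
Once the factor $e^{\alpha^*}$ is taken out of the odds, every random quantity in
the analysis is a sum of one type, and one lemma handles all such sums. The five
limit theorems of WZW then share a single proof.

Three limitations remain. 1) The model is correctly specified and of fixed
dimension. 2) Assumption~\ref{a2}, like its original, excludes networks with
locally redundant parameters. 3) We do not revisit the choice of $\varphi$ that
minimizes the trace of $\V_w$ (Theorem~3 of WZW), which is a separate
deterministic problem.

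\newpage
\begin{center}\Large\bf Proofs\end{center}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}

We begin with the lemma used throughout. Put
\begin{equation*}
  n=Ne^{\alpha^*},\qquad v_i=(1-y_i)\delta_i\kappa_N(\x_i),\qquad
  T(a,b)=\sum_{i=1}^N\{y_ia(\x_i)+v_ib(\x_i)\}.
\end{equation*}
A sequence of functions of $\x$ is called \emph{dominated} if one integrable
function bounds all its terms. Recall that the dominated convergence theorem holds
for convergence in probability.

\begin{lemma}\label{lem}
Let Assumption~\ref{a3} hold, and let $a_N(\x)\to a(\x)$ and $b_N(\x)\to b(\x)$ in
probability, all functions being real valued.
\begin{enumerate}
\item[(i)] If $r|a_N|+|b_N|$ is dominated, then $n^{-1}T(a_N,b_N)\to\Exp(ra+b)$ in
  probability.
\item[(ii)] If $b_N=-ra_N$ and $r(1+\kappa_Nr)a_N^2$ is dominated, then
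  $n^{-1/2}T(a_N,b_N)$ converges in distribution to
  $\Nor[0,\Exp\{r(1+\kappa r)a^2\}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be one summand of $T(a_N,b_N)$, and let $p=p(\x;\btheta^*)$. Given $\x$, an
instance is positive with probability $p=e^{\alpha^*}(1-p)r$, and then $Z=a_N$. It
is a retained negative with probability $(1-p)\pi=e^{\alpha^*}(1-p)/\kappa_N$, and
then $Z=\kappa_Nb_N$. Otherwise $Z=0$. Hence, for bounded $\chi$, with $k=1$ in
case (i) and $k=2$ in case (ii),
\begin{equation}\label{eq:id}
  \frac Nn\,\Exp\{Z^k\chi(Z)\}
  =\Exp\big[(1-p)\{ra_N^k\,\chi(a_N)+\kappa_N^{k-1}b_N^k\,\chi(\kappa_Nb_N)\}\big].
\end{equation}
In case (ii) we also have $\Exp(Z\mid\x)=0$. Write
$e^{\ii z}=1+\ii z\chi_1(z)=1+\ii z-z^2\chi_2(z)/2$, where $|\chi_k|\le1$ and
$\chi_k(z)\to\chi_k(0)=1$ as $z\to0$. Since $p\to0$ and $n\to\infty$, dominated
convergence in \eqref{eq:id} gives, for real $u$ and in the respective cases,
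\begin{align*}
  N(\Exp e^{\ii uZ/n}-1)&=\ii u\,\frac Nn\,\Exp\{Z\chi_1(uZ/n)\}
   \longrightarrow \ii u\,\Exp(ra+b),\\
  N(\Exp e^{\ii uZ/\sqrt n}-1)&=-\frac{u^2}{2}\,\frac Nn\,
   \Exp\{Z^2\chi_2(uZ/\sqrt n)\}
   \longrightarrow-\frac{u^2}{2}\,\Exp\{r(1+\kappa r)a^2\}.
\end{align*}
If $\zeta_N\to\zeta$, then $(1+\zeta_N/N)^N\to e^{\zeta}$. Thus the characteristic
functions of the normalized sums converge to those of the stated limits.
\end{proof}

We apply (i) to matrices entry by entry, and (ii) to vectors through linear
combinations. As $r\le D$, taking $a_N=1$ and $b_N=0$ gives
\begin{equation}\label{eq:N1}
  N_1/n\longrightarrow\Exp(r)\quad\text{in probability.}
\end{equation}

\section{Proof of Proposition~\ref{prop}}
Enlarge $B$ so that $B\ge1$ and $B$ bounds the norms of $\dot f$, $\ddot f$, and
the two derivatives of $fe^f$, which are
\begin{equation*}
  (1+f)e^f\dot f\qquad\text{and}\qquad(1+f)e^f\ddot f+(2+f)e^f\dot f^{\otimes2}.
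\end{equation*}
Using these formulas where $f>0$, and $e^f\le1$ elsewhere, we get
$e^f\|\dot f\|\le B$ and $e^f\|\ddot f\|\le B+2B^2$ on $\cB$. Let $f_1$ and $f_2$
denote $f$ at two points of $\cB$, and let $R$ be the diameter of $\cB$. The first
bound says that $e^f$ is $B$-Lipschitz, so $e^{f_1}\le e^{f_2}+RB$ and
$e^{f_1}\le r+RB$. Since $\|\dot g\|\le1+\|\dot f\|$ and $\|\ddot g\|=\|\ddot f\|$,
the expression defining $D$ is at most
\begin{equation*}
  e^{f_1}+e^{f_1}\|\dot f_1\|(1+\|\dot f_2\|)
  +(e^{f_2}+RB)(\|\dot f_2\|+\|\ddot f_2\|)\le r+(6+3R)B^2,
\end{equation*}
which is integrable. \qed

\section{Proof of Theorem~\ref{thm:lik}}\label{sec:proof}
Write $\btheta=\btheta^*+\bt$ with $\bt=(t_1,\bt_2\tp)\tp$. Let
$r_{\bt}=e^{t_1+f(\x;\bbeta^*+\bt_2)}$, and let $\dot g_{\bt}$ and $\ddot g_{\bt}$
be the derivatives of $g$ at $\btheta$. None of these depends on $N$. Since
$e^g/\pi=\kappa_Nr_{\bt}$ and $\delta=y+v/\kappa_N$, the objective is, up to a
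constant,
\begin{equation}\label{eq:obj}
  \ell(\bt)=\sum\big\{y\log r_{\bt}-(y+v/\lambda_N)\log(1+\lambda_Nr_{\bt})\big\},
\end{equation}
where the sum runs over the $N$ instances and $\lambda_N=\kappa_N$, with limit
$\lambda=\kappa$. We use a separate letter so that the proof can be reused for
IPW. The gradient of $\ell$ is
\begin{equation*}
  \bS(\bt)=\sum\varepsilon_{\bt}\,\dot g_{\bt},\qquad\text{where}\quad
  \varepsilon_{\bt}=(y-vr_{\bt})w_{\bt},\quad
  w_{\bt}=\frac{1}{1+\lambda_Nr_{\bt}}\in(0,1).
\end{equation*}

\paragraph{Step 1: the score at the true value.}
We have $\bS(\0)=T(w_0\dot g_0,-rw_0\dot g_0)$. Because $\lambda_N=\kappa_N$,
\begin{equation}\label{eq:dom}
  r(1+\kappa_Nr)w_0^2\|\dot g_0\|^2\le r\|\dot g_0\|^2\le D.
\end{equation}
Lemma~\ref{lem}(ii) therefore gives, in distribution,
\begin{equation}\label{eq:clt}
  n^{-1/2}\bS(\0)\longrightarrow\Nor(\0,\bSigma),\qquad
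  \bSigma=\Exp\bigg\{\frac{r(1+\kappa r)}{(1+\lambda r)^2}\,\dot g_0^{\otimes2}\bigg\}.
\end{equation}

\paragraph{Step 2: a secant formula.}
Let $\eta\le1$ be so small that $\|\bt\|\le\eta$ implies $\bbeta^*+\bt_2\in\cB$.
For such $\bt$, split
\begin{equation*}
  \varepsilon_0\dot g_0-\varepsilon_{\bt}\dot g_{\bt}
  =\dot g_0(\varepsilon_0-\varepsilon_{\bt})-\varepsilon_{\bt}(\dot g_{\bt}-\dot g_0),
\end{equation*}
and write each difference on the right as an integral along the segment from $\0$
to $\bt$. The gradient of $\varepsilon_{\bs}$ is
$-\{yw_{\bs}(1-w_{\bs})+vr_{\bs}w_{\bs}^2\}\dot g_{\bs}$, so we obtain exactly
\begin{equation}\label{eq:secant}
  \bS(\bt)=\bS(\0)-n\bH(\bt)\bt,\qquad
  \bH(\bt)=\int_0^1n^{-1}T(\bP_{\tau\bt,\bt},\bQ_{\tau\bt,\bt})\,\ud\tau,
\end{equation}
with
\begin{equation*}
  \bP_{\bs,\bt}=w_{\bs}(1-w_{\bs})\,\dot g_0\dot g_{\bs}\tp-w_{\bt}\ddot g_{\bs},
  \qquad
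  \bQ_{\bs,\bt}=r_{\bs}w_{\bs}^2\,\dot g_0\dot g_{\bs}\tp+r_{\bt}w_{\bt}\ddot g_{\bs}.
\end{equation*}
For $\|\bs\|,\|\bt\|\le\eta$, Assumption~\ref{a1} gives $r\|\bP_{\bs,\bt}\|\le D$
and $\|\bQ_{\bs,\bt}\|\le2eD$, whatever the value of $\lambda_N$. At the origin the
second derivatives cancel, leaving $r\bP_{0,0}+\bQ_{0,0}=rw_0\dot g_0^{\otimes2}$.
By Lemma~\ref{lem}(i),
\begin{equation*}
  \bH(\0)\longrightarrow\A:=\Exp\bigg(\frac{r\,\dot g_0^{\otimes2}}{1+\lambda r}\bigg)
  \quad\text{in probability.}
\end{equation*}

Let $a_\eta(\x)$ and $b_\eta(\x)$ be the suprema of $\|\bP_{\bs,\bt}-\bP_{0,0}\|$
and $\|\bQ_{\bs,\bt}-\bQ_{0,0}\|$ over $\|\bs\|,\|\bt\|\le\eta$ and over all
positive values of $\lambda_N$. They do not depend on $N$. They tend to zero as
$\eta\downarrow0$, because $r_{\bs}$, $\dot g_{\bs}$ and $\ddot g_{\bs}$ are
continuous and $|w_{\bs}-w_0|\le|\log r_{\bs}-\log r|$. For $\|\bt\|\le\eta$ we have
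$\|\bH(\bt)-\bH(\0)\|\le n^{-1}T(a_\eta,b_\eta)$, so Lemma~\ref{lem}(i) yields
\begin{equation}\label{eq:unif}
  \sup_{\|\bt\|\le\eta}\|\bH(\bt)-\A\|\le\omega(\eta)+\op,
  \qquad\omega(\eta)=\Exp(ra_\eta+b_\eta).
\end{equation}
By dominated convergence, $\omega(\eta)\to0$ as $\eta\downarrow0$.

\paragraph{Step 3: the maximizer.}
The smallest eigenvalue $\mu$ of $\A$ is positive by Assumption~\ref{a2}. Fix
$\eta$ with $\omega(\eta)<\mu/2$. By \eqref{eq:secant} and \eqref{eq:unif}, with
probability tending to one,
\begin{equation}\label{eq:radial}
  \bt\tp\bS(\bt)\le\|\bt\|\,\|\bS(\0)\|-\tfrac12n\mu\|\bt\|^2
  \qquad\text{for all }\|\bt\|\le\eta.
\end{equation}
A maximizer $\hat\bt$ of $\ell$ over this ball has $\hat\bt\tp\bS(\hat\bt)\ge0$,
since otherwise a small move toward $\0$ would increase $\ell$. Hence
$\|\hat\bt\|\le2\|\bS(\0)\|/(n\mu)=O_P(n^{-1/2})$. With probability tending to one,
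$\hat\bt$ is therefore an interior point and $\bS(\hat\bt)=\0$. Also
$\bH(\hat\bt)\to\A$ in probability, because \eqref{eq:unif} holds for arbitrarily
small radii. Now \eqref{eq:secant} gives
\begin{equation*}
  \sqrt n\,\hat\bt=\A^{-1}n^{-1/2}\bS(\0)+\op.
\end{equation*}
By \eqref{eq:N1}, \eqref{eq:clt} and Slutsky's theorem,
\begin{equation}\label{eq:sandwich}
  \sqrt{N_1}\,\hat\bt\longrightarrow\Nor\{\0,\ \Exp(r)\A^{-1}\bSigma\A^{-1}\}
  \quad\text{in distribution.}
\end{equation}
Since $\lambda=\kappa$, we have $\A=\bSigma=\bLambda_{\lik}$, and this is
\eqref{eq:main}.

It remains to consider an unrestricted maximizer. If it is consistent, it lies in
the ball with probability tending to one, so the argument above applies to it. The
same is true if $\ell$ is concave. Indeed, with probability tending to one
\eqref{eq:radial} gives $\bt\tp\bS(\bt)<0$ on the whole sphere $\|\bt\|=\eta$, and
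then $\ell$ strictly decreases along every ray from $\0$ beyond that sphere. \qed

\section{Proof of Theorem~\ref{thm:global}}
Only existence and consistency need proof. From \eqref{eq:obj},
\begin{equation*}
  \ell(\bt)-\ell(\0)=T\bigg(\int_r^{r_{\bt}}\frac{\ud z}{z(1+\lambda_Nz)},\
  -\int_r^{r_{\bt}}\frac{\ud z}{1+\lambda_Nz}\bigg).
\end{equation*}
The two arguments of $T$ vanish at $\bt=\0$ and have gradients
$w_{\bt}\dot g_{\bt}$ and $-r_{\bt}w_{\bt}\dot g_{\bt}$. On the compact convex set
$K_m=[-m,m]\times(\cB-\bbeta^*)$, these are bounded by $D/r$ and $e^mD$. By
Lemma~\ref{lem}(i), $n^{-1}\{\ell(\bt)-\ell(\0)\}$ has a Lipschitz constant at most
$n^{-1}T(D/r,e^mD)=O_P(1)$ on $K_m$, and for each $\bt$ it converges in probability
to
\begin{equation*}
  L(\bt)=\Exp\int_r^{r_{\bt}}\frac{r-z}{z(1+\lambda z)}\,\ud z.
\end{equation*}
The same bounds make $L$ Lipschitz on $K_m$, so a finite net shows that the
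convergence is uniform there. The inner integral is negative unless $r_{\bt}=r$.
Identifiability then gives $L(\bt)<0=L(\0)$ for $\bt\ne\0$, so maximizers of $\ell$
over $K_m$ tend to $\0$ in probability.

Both $\ell$ and $L$ are concave in $t_1$. For each $\bt_2$, Fatou's lemma gives
$L(t_1,\bt_2)\to-\infty$ as $|t_1|\to\infty$. Hence the relatively open sets
$\{\bt_2:\max_{\pm}L(\pm m,\bt_2)<L(0,\bt_2)\}$ increase with $m$ and cover the
compact set $\cB-\bbeta^*$, and one of them equals it. For that $m$, with
probability tending to one, $\max_{\pm}\ell(\pm m,\bt_2)<\ell(0,\bt_2)$ for all
$\bt_2$. Concavity in $t_1$ then shows that the maximizers over
$\mathbb{R}\times(\cB-\bbeta^*)$ are exactly those over $K_m$. \qed

\section{Proof of Theorem~\ref{thm:ipw}}
Up to a constant, $\ell_w$ is \eqref{eq:obj} with $\lambda_N=e^{\alpha^*}$, so
$\lambda=0$. The derivation of \eqref{eq:sandwich} used $\lambda_N=\kappa_N$ only in
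\eqref{eq:dom}, and the proof of Theorem~\ref{thm:global} did not use it. The left
side of \eqref{eq:dom} is now at most $D+C\varphi^{-1}r^2\|\dot g_0\|^2$ with
$C=\sup_Ne^{\alpha^*}/\rho$, which is integrable. Thus \eqref{eq:sandwich} holds
with $\A=\M_{\f}$ and $\bSigma=\Exp\{r(1+\kappa r)\dot g_0^{\otimes2}\}$. \qed

\section{Proof of Theorem~\ref{thm:eff}}
(a) Let $h=1+\kappa r$. Expanding the square gives
\begin{equation*}
  \0\le\Exp\Big[r\big\{(h^{1/2}\M_{\f}^{-1}-h^{-1/2}\bLambda_{\lik}^{-1})
  \dot g_0\big\}^{\otimes2}\Big]
  =\M_{\f}^{-1}\Exp(hr\dot g_0^{\otimes2})\M_{\f}^{-1}-\bLambda_{\lik}^{-1}.
\end{equation*}
The right side is $(\V_w-\V_{\lik})/\Exp(r)$. If $c=0$, then $h=1$ and both
variances equal $\V_{\f}$.

(b) Write $\U=\U(\btheta^*)$, and let $\bS$ be the gradient of $\ell_{\lik}$ at
$\btheta^*$. Given $\cG$, the labels take finitely many values, with log
probability equal to $\ell_{\lik}(\btheta)$ plus a term free of $\btheta$.
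Differentiating the finite sum $\Exp_{\btheta}\{\U(\btheta)\mid\cG\}=\btheta$ gives
$\Exp(\U\bS\tp\mid\cG)=\mathbf{I}$. We have $\Exp(\bS)=\0$, and \eqref{eq:id} with
$k=2$ and $\chi=1$ shows that $\Var(\bS)/n\to\bLambda_{\lik}$. So, for large $N$,
\begin{equation*}
  \0\le\Var\{\U-\Var(\bS)^{-1}\bS\}=\Var(\U)-\Var(\bS)^{-1}.
\end{equation*}
Multiply by $N_1$ and use \eqref{eq:N1}. \qed

\section{Proof of Theorem~\ref{thm:pilot}}
Under the joint law of $\x$ and the pilot,
\begin{equation*}
  \kappa_N=\max\bigg\{e^{\alpha^*},\
  \frac{e^{\alpha^*}/\rho}{\max(\tilde\varphi,\varrho/\rho)}\bigg\}
  \longrightarrow\kappa\quad\text{in probability.}
\end{equation*}
Lemma~\ref{lem} remains true when $\kappa_N$, $a_N$ and $b_N$ depend on the pilot,
provided that their limits and the dominating functions do not. To see this, apply
\eqref{eq:id} given the pilot. By dominated convergence under the joint law, the
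two limits displayed after \eqref{eq:id} hold in $L^1$. The conditional
characteristic functions of the sums then converge in probability, and since they
are bounded, their expectations converge too.

Section~\ref{sec:proof} uses the distribution of the sample only through
Lemma~\ref{lem}, so the first assertion follows. If $c_l>0$, then $\kappa_N$ is
bounded by a constant $C$. For the IPW objective the left side of \eqref{eq:dom}
is then at most $D+Cr^2\|\dot g_0\|^2$, and the second assertion follows as in the
proof of Theorem~\ref{thm:ipw}. \qed

\begin{thebibliography}{99}

\bibitem[Aitchison and Silvey(1958)]{aitchison1958}
Aitchison, J. and Silvey, S.~D. (1958).
Maximum-likelihood estimation of parameters subject to restraints.
\emph{Annals of Mathematical Statistics} \textbf{29}, 813--828.

\bibitem[Baddeley et~al.(2014)]{baddeley2014}
Baddeley, A., Coeurjolly, J.-F., Rubak, E., and Waagepetersen, R. (2014).
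Logistic regression for spatial Gibbs point processes.
\emph{Biometrika} \textbf{101}, 377--392.

\bibitem[Chen et~al.(2025)]{chen2025}
Chen, Y., Blanchet, J., Dembczynski, K., Nern, L.~F., and Flores, A. (2025).
Optimal downsampling for imbalanced classification with generalized linear models.
In \emph{AISTATS 2025}. arXiv:2410.08994.

\bibitem[Cram\'er(1946)]{cramer1946}
Cram\'er, H. (1946).
\emph{Mathematical Methods of Statistics}. Princeton University Press.

\bibitem[Fithian and Hastie(2014)]{fithian2014}
Fithian, W. and Hastie, T. (2014).
Local case-control sampling: efficient subsampling in imbalanced data sets.
\emph{Annals of Statistics} \textbf{42}, 1693--1724.

\bibitem[Han et~al.(2020)]{han2020}
Han, L., Tan, K.~M., Yang, T., and Zhang, T. (2020).
Local uncertainty sampling for large-scale multiclass logistic regression.
\emph{Annals of Statistics} \textbf{48}, 1770--1788.

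\bibitem[Hjort and Pollard(2011)]{hjort2011}
Hjort, N.~L. and Pollard, D. (2011).
Asymptotics for minimisers of convex processes. arXiv:1107.3806.

\bibitem[King and Zeng(2001)]{king2001}
King, G. and Zeng, L. (2001).
Logistic regression in rare events data.
\emph{Political Analysis} \textbf{9}, 137--163.

\bibitem[Owen(2007)]{owen2007}
Owen, A.~B. (2007).
Infinitely imbalanced logistic regression.
\emph{Journal of Machine Learning Research} \textbf{8}, 761--773.

\bibitem[Pihlaja et~al.(2010)]{pihlaja2010}
Pihlaja, M., Gutmann, M., and Hyv\"arinen, A. (2010).
A family of computationally efficient and simple estimators for unnormalized
statistical models. In \emph{UAI 2010}. arXiv:1203.3506.

\bibitem[Riou-Durand and Chopin(2018)]{rioudurand2018}
Riou-Durand, L. and Chopin, N. (2018).
Noise contrastive estimation: asymptotics, comparison with MC-MLE.
arXiv:1801.10381.

\bibitem[Waagepetersen(2008)]{waagepetersen2008}
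Waagepetersen, R. (2008).
Estimating functions for inhomogeneous spatial point processes with incomplete
covariate data. \emph{Biometrika} \textbf{95}, 351--363.

\bibitem[Wald(1949)]{wald1949}
Wald, A. (1949).
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics} \textbf{20}, 595--601.

\bibitem[Wang(2020)]{wang2020}
Wang, H. (2020).
Logistic regression for massive data with rare events.
In \emph{ICML 2020}, PMLR \textbf{119}, 9829--9836.

\bibitem[Wang and Kim(2022)]{wangkim2022}
Wang, H. and Kim, J.~K. (2022).
Maximum sampled conditional likelihood for informative subsampling.
\emph{Journal of Machine Learning Research} \textbf{23}. arXiv:2011.05988.

\bibitem[Wang et~al.(2021)]{wzw2021}
Wang, H., Zhang, A., and Wang, C. (2021).
Nonuniform negative sampling and log odds correction with rare events data.
In \emph{Advances in Neural Information Processing Systems} \textbf{34}.
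arXiv:2110.13048.

\bibitem[Wang et~al.(2026)]{wang2026}
Wang, J., Wang, H., Zhang, Q., and Zhang, H.~H. (2026).
Scale-invariant optimal sampling for rare-events data with sparse models.
arXiv:2608.22597.

\end{thebibliography}
\end{document}
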